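# Strongly Polynomial Parametric Maxflows in Almost-Linear Time for Structured Sparse Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawahara and Yamaguchi showed that the proximal operator of a graph-representable submodular penalty can be evaluated in $O(nm\log(n^2/m))$ operations on a network with $n$ vertices and $m$ arcs. We reduce this bound to $m^{1+o(1)}$ for Lovász extensions and $\ell_\infty$-relaxations. The algorithm is exact, deterministic and strongly polynomial, so the capacities and the data may be arbitrary reals. For $\ell_2$-relaxations we obtain the same bound in expectation, multiplied by the number of distinct binary exponents in the data vector. To our knowledge, no bound $O((nm)^{1-\epsilon})$ was known even for a single minimum cut with real capacities. We find such a cut in $m^{1+o(1)}$ operations, and a maximum flow in the same expected number.

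## 1 Introduction

Many regularizers that express structure among variables, including the overlapping group Lasso and the generalized fused Lasso, are convex relaxations of submodular functions [Bac13, OB12]. Learning with them requires repeated evaluation of a proximal operator.

Kawahara and Yamaguchi [KY15] treat the case in which the submodular function is a cut function with auxiliary vertices. They adapt the parametric maxflow algorithm of Gallo et al. [GGT89] and obtain the bound $O(nm\log(n^2/m))$. As far as we know, this is still the best bound for general networks that does not depend on the numbers in the input. The almost-linear flow algorithms [CKL+22, CKL+24] pay for the bit length of the capacities. With real capacities, even one maxflow computation takes $O(nm)$ operations [KRT94, Orl13]. Improving this by a polynomial factor is a long-standing open problem [DOSV26, KP26].

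In this paper, we remove the dependence on bit length from the almost-linear bound, for a single cut and for the whole parametric problem. Our contribution has two parts.

1. We give a potential reduction method that identifies tight constraints of a network linear program with one side constraint. Its potential is $O(m\log m)$ whatever the objective is, and each iteration lowers it by $m^{-o(1)}$.
2. We give a data structure that performs an iteration in $m^{o(1)}$ amortized operations. It routes all linear combinations of two real demand vectors almost optimally while the arc lengths change.

The side constraint lets us compute the median breakpoint directly, so the parametric problem needs only logarithmically many rounds.

Section 2 fixes notation, and Section 3 expresses the proximal operators through a parametric cut problem. Section 4 describes the potential reduction method, and Section 5 derives the main theorems. Sections 6 and 7 compare them with earlier work, and Section 8 lists what remains open. The proofs are collected in Appendix C.

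## 2 Notations and Preliminaries

### 2.1 Submodular Functions

Let $V=\{1,\dots,d\}$, and write $z(A)=\sum_{i\in A}z_i$. For a submodular $F\colon 2^V\to\mathbb R$ with $F(\emptyset)=0$, let
$$P(F)=\{\tau : \tau(A)\le F(A)\text{ for all }A\subseteq V\}.$$
Its nonnegative part is $P_+(F)$, and its face $\tau(V)=F(V)$ is $B(F)$. A set $A$ is *tight* for $\tau$ if $\tau(A)=F(A)$.

The Lovász extension is $\widehat F(w)=\max_{\tau\in B(F)}\tau\cdot w$. A base $\tau$ attains this maximum if all sets $\{i:w_i\ge\alpha\}$ are tight for it. For $w\ge0$, the maximum over $P(F)$ is the same [Fuj05].

### 2.2 Flow Terminology

A network has vertex set $U\cup\{s,t\}$ and capacities $c(e)\ge0$. We assume $m\ge n$. For $S\subseteq U$, let $\kappa(S)$ be the capacity of the arcs leaving $S\cup\{s\}$.

In an uncapacitated directed graph, a *flow* is any real vector $f$ on the arcs. Its divergence $\operatorname{div}f$ is outflow minus inflow, and $f$ is a *circulation* if $\operatorname{div}f=0$. A *demand* is a vector on the vertices with sum zero. Given lengths $\ell_e>0$, put
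$$\|f\|=\sum_e\ell_e|f_e|,\qquad \operatorname{opt}(b)=\min\{\|f\|:\operatorname{div}f=b\}.$$
Walks, distances and components ignore arc directions. The length $\ell(W)$ of a walk counts arcs with multiplicity. For a vector $g$ on the arcs, $g(W)$ is the signed sum along $W$.

### 2.3 Model of Computation

An *operation* is an arithmetic operation or comparison on reals, or an ordinary word operation. An algorithm is *strongly polynomial* if its operation count is polynomial in $m$ and, on rational input, all intermediate numbers have polynomial size. All our algorithms have this property. The randomized ones always give correct output, and their operation counts are bounded in expectation.

## 3 Proximal Problems for Graph-Representable Penalties

### 3.1 The Penalties

As in [KY15], $F$ is *graph-representable* if there is a network with $V\subseteq U$ such that
$$F(A)=\min_{Y\subseteq U\setminus V}\kappa(A\cup Y)+\text{const}.$$
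We assume that the network is given and that $F(\emptyset)=0$. An infinite capacity can be replaced by any number exceeding the sum of the finite ones.

The penalties are $\widehat F$ and
$$\Omega_{F,p}(w)=\max_{\tau\in P_+(F)}\sum_{i\in V}\tau_i^{1-1/p}|w_i|\qquad(p=2,\infty).$$
For $\Omega_{F,p}$ we make the usual assumption that $F$ is nondecreasing and positive on singletons. For $\lambda>0$, the proximal operator is
$$\operatorname{prox}_{\lambda\Omega}(z)=\arg\min_w \tfrac12\|w-z\|_2^2+\lambda\Omega(w).$$

### 3.2 Parametric Formulation

Let $F'$ be submodular on a family of sets that is closed under union and intersection and contains $\emptyset$ and the ground set. Given *slopes* $a\ge0$, consider minimizing $F'(S)+\alpha a(S)$. Let $S^-(\alpha)$ and $S^+(\alpha)$ be the smallest and largest minimizers.

Suppose that $S$ and $S'$ are minimizers at $\alpha<\alpha'$. Submodularity shows that $a(S'\setminus S)=0$, and that $S\cup S'$ and $S\cap S'$ are minimizers at $\alpha$ and $\alpha'$, respectively. Hence $S^\pm(\alpha)$ shrink as $\alpha$ grows, and every $v$ with $a_v>0$ has a *threshold* $\theta_v$ such that
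$$v\in S^-(\alpha)\iff\alpha<\theta_v,\qquad v\in S^+(\alpha)\iff\alpha\le\theta_v. \tag{1}$$
The thresholds are the breakpoints of the parametric problem. The following reduction is essentially known [CD09, OB12, Bac13].

**Lemma 1.**

1. Let $\theta$ be the thresholds of $\lambda F(A)-z(A)+\alpha|A|$. Then $\operatorname{prox}_{\lambda\widehat F}(z)=\theta$.
2. With $|z|$ in place of $z$ in these thresholds, $\operatorname{prox}_{\lambda\Omega_{F,\infty}}(z)_i=\operatorname{sign}(z_i)\max(\theta_i,0)$.
3. Let $\theta$ be the thresholds of $F(A)+\alpha\sum_{i\in A}z_i^2$ over $A\subseteq\operatorname{supp}z$. Then $\operatorname{prox}_{\lambda\Omega_{F,2}}(z)_i=z_i\max(1-\lambda\sqrt{-\theta_i},0)$ on $\operatorname{supp}z$, and the other entries are zero.

For graph-representable $F$, these are thresholds of a network problem
$$\min_{S\subseteq U}\ \kappa(S)-z(S)+\alpha a(S), \tag{2}$$
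with $a=z=0$ on the auxiliary vertices. In parts 1 and 2 we scale the capacities by $\lambda$. In part 3 we merge $V\setminus\operatorname{supp}z$ into the sink and omit the term $z(S)$.

## 4 Identifying Tight Arcs

### 4.1 A Network Program with One Side Constraint

Let $G=(X,E)$ be a connected directed graph with $m$ arcs and a root $r$. Let $1/\delta$ be a positive integer bounded by $m^{O(1)}$. Each arc has a cost $k_e\in[0,1]$ that is a multiple of $\delta$. The *slack* of $e=(u,v)$ at $y\in\mathbb R^X$ is $\sigma_e(y)=k_e-y_u+y_v$, and
$$\mathcal Y=\{y : y_r=0,\ \sigma(y)\ge0\}.$$
We are also given two real demands $a,b$ and a real number $\zeta$.

**Definition 2.** A pair $(y^*,\alpha^*)$ is a *witness* if

- $y^*$ maximizes $(b-\alpha^*a)\cdot y$ over $\mathcal Y$,
- $a\cdot y^*=\zeta$, and
- every slack at $y^*$ lies in $\{0\}\cup[\delta,1]$.

The algorithm grows a set $Z$ of arcs that have zero slack at every witness. Each component of $(X,Z)$ has a representative vertex. Let $a^Z$ and $b^Z$ be obtained by moving the total of $a$ and of $b$ on each component to its representative. The costs determine the differences of $y^*$ within a component. Therefore $\zeta^Z=a^Z\cdot y^*$ can be computed without knowing $y^*$.

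We may assume that $G$ is simple and has maximum degree three. To arrange this, replace each vertex by a path with one copy per incident arc. Give the path arcs cost zero, put them in $Z$ from the start, and extend $y^*$ to be constant on each path. By padding these paths, we may also assume that $m$ exceeds any fixed constant.

### 4.2 Routing Two Demands

We use the following results of Chen, Kyng, Liu, Meierhans and Probst Gutenberg. Part (a) is their dynamic neighborhood cover, which builds on [KMP24], run at $O(\log m)$ radii. Part (b) is their min-ratio cycle data structure; see also [KMPS26]. We take the disjoint union of the forests involved.

**Proposition 3** ([CKL+24, Sections 3 and 6]). Let $G$ have maximum degree three, positive integer lengths $\ell$ and integer gradients $g$, all of magnitude $m^{O(1)}$. Suppose that polynomially many updates change the length and gradient of one arc at a time. For some $\gamma=m^{o(1)}$, a forest can be maintained explicitly and deterministically, in initial time $m\gamma$ and amortized update time $\gamma$, with the following properties.

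Each forest vertex is a copy of a vertex of $G$, and each vertex has at most $\gamma$ copies. A forest edge is either a copy of an arc or a zero-length edge between copies of one vertex. Moreover:

- **(a)** Any two vertices $u,v$ have copies at forest distance at most $\gamma\operatorname{dist}(u,v)$.
- **(b)** If $r^*=\min g\cdot f/\|f\|$ over nonzero circulations is negative, the structure supplies a closed walk $W$ with $g(W)/\ell(W)\le r^*/\gamma$. The walk is given as at most $\gamma$ forest paths and arcs.

Appendix A derives from this forest a changing family of walks, called *pieces*, which includes all single arcs. A *piece flow* $f$ assigns an amount $f_P$ to each piece $P$, and we put $\|f\|=\sum_P\ell(P)|f_P|$. It induces an ordinary flow of no larger norm. The expressions $\operatorname{div}f$ and $g\cdot f$ refer to that flow.

**Lemma 4.** In the setting of Proposition 3, let two real demands $a,b$ also be subject to updates, each affecting two vertices. For some $\Lambda=m^{o(1)}$, one can explicitly maintain piece flows $f^a,f^b$ with divergences $a,b$ such that
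$$\|\xi_1f^a+\xi_2f^b\|\le\Lambda\operatorname{opt}(\xi_1a+\xi_2b)\qquad\text{for all }\xi\in\mathbb R^2. \tag{3}$$
The procedure is deterministic, and $N$ updates take $(m+N)m^{o(1)}$ operations.

Inequality (3) holds however severe the cancellation in $\xi_1a+\xi_2b$ is. For this reason we never have to round or rescale the data.

### 4.3 Algorithm Description

Take $\gamma$ and $\Lambda$ to be integers, and set
$$\eta=\frac1{16\Lambda},\qquad \varepsilon=\frac{\eta}{8\gamma},\qquad M=\frac{m^2}{\delta},\qquad \rho=\frac1{mM},\qquad \chi(x)=\frac1x+\frac1{x^2}.$$

Each arc $e\notin Z$ has a value $x_e>0$ and a stored approximation $\hat x_e$. Its length $\ell_e$ is $\chi(\hat x_e)$ rounded down to a multiple of $\rho$, and its gradient is $g_e=k_e-\ell_e$. An arc of $Z$ has $\ell_e=\rho$ and $g_e=k_e$. The data structures receive these numbers in units of $\rho$, and Lemma 4 is applied to $a^Z$ and $b^Z$.

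To *refresh* an arc $e\notin Z$ means to set $\hat x_e\leftarrow x_e$, add $e$ to $Z$ if $x_e\ge M$, and update the lengths, gradients and demands.

> **Algorithm 1.** Set $x_e=\hat x_e=1$ for all $e\notin Z$, and repeat the following steps.
>
> 1. If Proposition 3(b) supplies a walk $W$ with $g(W)\le-8\varepsilon\,\ell(W)$, let $f$ be the unit flow around $W$.
> 2. Otherwise, if $|g\cdot f^a-\zeta^Z|>\eta\|f^a\|$, let $f=-\operatorname{sign}(g\cdot f^a-\zeta^Z)\,f^a$.
> 3. Otherwise, choose $\alpha$ minimizing $\|f^b-\alpha f^a\|$ and let $f=f^b-\alpha f^a$. If $\|f\|=0$, return $(Z,\alpha)$.
> 4. Add the flow $\varepsilon f/\|f\|$ to $x$ on the arcs outside $Z$.
> 5. Refresh arcs, as in Appendix B, until $\ell_e|x_e-\hat x_e|\le\varepsilon$ for all $e\notin Z$.

For the analysis, fix a witness, write $\sigma^*=\sigma(y^*)$, and define
$$\Phi=\sum_{e\notin Z}\Big(\frac1{x_e}+\ln\frac{2M}{x_e}+\sigma^*_ex_e\Big),\qquad \Gamma(f)=\sum_{e\notin Z}(\sigma_e^*-\ell_e)f_e .$$
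Here $f_e$ denotes the induced flow on $e$. Thus $\Gamma(f)$ approximates the derivative of $\Phi$ in direction $f$. The algorithm cannot evaluate $\Phi$, but it always chooses a descent direction.

**Lemma 5.** If $\sigma^*$ vanishes on $Z$, then every $f$ that reaches Step 4 satisfies $\|f\|>0$ and $\Gamma(f)\le-8\varepsilon\|f\|$.

**Theorem 6.** If a witness exists, Algorithm 1 stops after $m^{1+o(1)}$ operations and returns $(Z,\alpha)$ such that

1. every arc of $Z$ has zero slack at every witness, and
2. $b-\alpha a$ sums to zero on every component of $(X,Z)$.

## 5 Parametric Maxflows for the Proximal Operators

With $a=0$, Theorem 6 describes all minimum cuts of a network. With $\zeta$ near half the total slope, it finds a weighted median of the thresholds. Combining these two uses gives the next theorem. For a nonzero vector $a$, let $L(a)$ be the number of distinct values of $\lfloor\log_2|a_v|\rfloor$ over its nonzero entries.

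**Theorem 7.** Consider problem (2) with arbitrary real capacities $c\ge0$ and real $z$.

1. For a given $\alpha$, the sets $S^-(\alpha)$ and $S^+(\alpha)$ can be found deterministically in $m^{1+o(1)}$ operations. In particular, so can a minimum $s$–$t$ cut.
2. If $a\in\{0,1\}^U$, all thresholds can be found deterministically in $m^{1+o(1)}$ operations.
3. For any nonzero $a\ge0$, all thresholds can be found in $L(a)\,m^{1+o(1)}$ expected operations.

Our main theorem follows from Lemma 1 and Theorem 7.

**Theorem 8.** Let $F$ be represented by a network with $m$ arcs and real capacities, and let $z\in\mathbb R^V$ and $\lambda>0$.

1. A deterministic strongly polynomial algorithm computes $\operatorname{prox}_{\lambda\widehat F}(z)$ and $\operatorname{prox}_{\lambda\Omega_{F,\infty}}(z)$ exactly in $m^{1+o(1)}$ operations.
2. For $z\neq0$, a randomized algorithm computes $\operatorname{prox}_{\lambda\Omega_{F,2}}(z)$ exactly with $L(z)\,m^{1+o(1)}$ expected operations and at most $d$ square roots.

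The bound in part 2 is almost linear whenever the nonzero entries of $z$ are within a factor $2^{m^{o(1)}}$ of one another in magnitude. Their precision and the capacities play no role.

The proximal operators need only cuts, but a flow can be recovered too.

**Corollary 9.** A maximum $s$–$t$ flow with real capacities can be computed in $m^{1+o(1)}$ expected operations.

## 6 Related Work

Parametric flows were applied to total variation in [CD09] and to overlapping groups in [MJOB11]. The framework of [KY15] covers both. The bound of [GGT89] is also attained by pseudoflows [Hoc08]. The reduction of Tarjan et al. [TWZ+06] accepts any maxflow algorithm, but loses a factor $\min\{n,\log(nC)\}$ for integer data bounded by $C$.

The closest strongly polynomial work is that of Dadush, Orlin, Sidford and Végh [DOSV26]. They extend Orlin's method [Orl13], which solves approximate flow problems on networks compressed by means of reachability information. They obtain $n^{\omega+o(1)}$ operations for maximum closure, where $\omega$ is the matrix multiplication exponent, and $m^{1+o(1)}D$ for networks of tree-depth $D$. Their general bound is still at least $nm$. Algorithm 1 maintains no reachability information. A recent preprint [NL26] announces near-linear flow algorithms. We are not aware of a strongly polynomial bound in it, and we do not use it.

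Several of our ingredients are borrowed:

- Step 1 is the $\ell_1$ interior point step of [CKL+22].
- Contracting arcs of large flow goes back to strongly polynomial flow algorithms such as [Tar85, Orl13]. Our rule is modeled on the algorithm for incremental strong components in [CKL+24].
- The static routing in the proof of Lemma 4 follows Rozhoň et al. [RGH+22]. The paths of that routing are maintained dynamically in [CKL+24], but its weights are not. We need the weights, and obtain them by erasing entries and rebuilding periodically.
- Splitting at a breakpoint is classical [GGT89, Gro91], as is the connection between cuts and closed sets [Pic76]. Corollary 9 uses an isolation argument as in [GSW12].

The new parts are Steps 2 and 3 with their analysis by a potential whose range is independent of the data, and Lemma 4.

## 7 Runtime Comparisons

The table lists strongly polynomial bounds for general networks.

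| Problem | Previous bound | This paper |
|---|---|---|
| Minimum $s$–$t$ cut | $O(nm)$ [KRT94, Orl13] | $m^{1+o(1)}$ |
| Maximum flow | $O(nm)$ [KRT94, Orl13] | $m^{1+o(1)}$ expected |
| Prox of $\widehat F$ or $\Omega_{F,\infty}$ | $O(nm\log(n^2/m))$ [GGT89, KY15] | $m^{1+o(1)}$ |
| Prox of $\Omega_{F,2}$ | $O(nm\log(n^2/m))$ [GGT89, KY15] | $L(z)\,m^{1+o(1)}$ expected |

The comparison is asymptotic. The factors hidden in $m^{o(1)}$ are large, and we claim no practical speedup.

## 8 Conclusions

We have shown that the proximal operators of $\widehat F$ and $\Omega_{F,\infty}$ can be computed in strongly polynomial almost-linear time for every graph-representable $F$. Up to the factor $m^{o(1)}$, this is the time needed to read the network.

Two questions remain. First, $L(z)$ can be as large as $d$, and then our bound for $p=2$ does not improve on [KY15]. We do not know how to remove this factor. Second, it would be useful to derandomize Corollary 9. Exponents other than $p=2,\infty$, for which [KY15] resorts to line search, are not treated here.

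## Appendix A. Review of Top Trees and Definition of Pieces

Attach a pendant edge of length zero to every vertex of the forest in Proposition 3, and maintain a top tree [AHLT05] on each tree. A top tree is a binary hierarchy of height $O(\log m)$ whose nodes, called *clusters*, are connected subtrees. Its leaves are the edges. The two children of a cluster share exactly one vertex, which we call its *center*.

A cluster has at most two boundary vertices. Its *path* joins them, and is empty if there are fewer than two. The path of a non-leaf cluster is a concatenation of paths of its children. A link or cut destroys $O(\log m)$ clusters, parents first, and creates $O(\log m)$ new ones. When an arc is updated, we cut and relink all its copies.

The *pieces* are the arcs of $G$, at height zero, and the clusters. A cluster stands for the walk in $G$ traced by its path. An updated arc counts as destroyed and created again. After enlarging $\gamma$ by a polylogarithmic factor, we have the following properties. Every list mentioned can be produced in $m^{o(1)}$ time.

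**(P1)** The walk, length and gradient of a piece are fixed during its lifetime. A piece of positive height is a concatenation of at most two lower pieces, possibly reversed. Each arc lies on at most $\gamma$ pieces.

**(P2)** Every forest path splits into $O(\log m)$ pieces. To list them, expose the path, read off the old clusters on it, and undo the exposure.

**(P3)** Call a non-leaf cluster $C$ a *hub* of $v$ if it contains the pendant edge of a copy of $v$. Let $\Delta(v,C)$ be the least forest distance from such a copy to the center of $C$. A vertex has at most $\gamma$ hubs, and each remains a hub of that vertex until it is destroyed. Any distinct $u,v$ have a common hub $C$ with
$$\Delta(u,C)+\Delta(v,C)\le\gamma\operatorname{dist}(u,v).$$

For the last assertion, take the copies given by Proposition 3(a) and the lowest cluster containing both their pendant edges. Its center lies on the path between the copies.

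## Appendix B. Details of Algorithm 1

We show that $N\le m^2$ iterations take $(m+N)m^{o(1)}$ operations, provided that every refresh finds $x_e\ge m^{-2}$. This condition keeps the lengths and gradients within the range of Proposition 3.

**Choosing the direction.** Step 1 uses (P2). For Step 2, we update $g\cdot f^a$ and $\|f^a\|$ whenever an entry of $f^a$ changes. Step 3 asks for a median of the ratios $f^b_P/f^a_P$ with weights $\ell(P)|f^a_P|$. A balanced search tree with partial sums gives this median and the resulting norm. If all weights are zero, we take $\alpha=0$.

The components, the differences of $y^*$ within them, and $\zeta^Z$ are maintained by merging the smaller component into the larger. Each merge causes one demand update.

**Pending flow.** Each piece holds a pending amount $q_P$. We keep $x_e-\hat x_e$ equal to the flow that $q$ induces on $e$. Step 4 only adds $\varepsilon f/\|f\|$ to $q$.

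To *flush* a piece of positive height, we pass its pending amount to its constituent pieces. A piece is flushed before it is destroyed. To refresh $e$, we flush all pieces containing $e$ from the top down and absorb $q_e$ into $\hat x_e$. Only then do we change $\ell_e$. For $e\in Z$, the amount $q_e$ is simply discarded.

Call $P$ *overfull* if $\ell(P)|q_P|>\varepsilon/\gamma$. Step 5 flushes overfull pieces, and refreshes overfull arcs, until none remains. By (P1), this gives $\ell_e|x_e-\hat x_e|\le\varepsilon$.

To count these actions, consider
$$\Psi=\sum_P(1+\operatorname{height}P)\,\ell(P)|q_P|.$$
Step 4 raises $\Psi$ by $O(\varepsilon\log m)$. No flush or refresh raises it, and treating an overfull piece lowers it by at least $\varepsilon/\gamma$. Hence $O(N\gamma\log m)$ overfull pieces are treated. This also bounds the number of arc updates.

**Finding overfull pieces.** Store the pending amounts as
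$$q_P=q_P^0+\xi_1f^a_P+\xi_2f^b_P,$$
with one global vector $\xi\in\mathbb R^2$. A move chosen in Step 2 or 3 changes only $\xi$. A move chosen in Step 1 changes $m^{o(1)}$ of the constants $q^0_P$. When an entry of $f^a$ or $f^b$ changes, we adjust $q_P^0$ so that $q_P$ is preserved.

A piece is not overfull exactly when $\xi$ satisfies two linear inequalities. Dynamic upper and lower envelopes of lines [OvL81] support updates and find a violated inequality in $O(\log^2m)$ operations. Vertical lines are kept in a search tree, and inequalities that do not involve $\xi$ are checked when they change.

**Size of numbers.** Lengths and gradients have $O(\log m)$ bits. The routing coefficients in the proof of Lemma 4 are sums of products of two fractions with denominators at most $m^{O(1)}$. They therefore have a common denominator $Q$ of polynomial size, fixed for the whole run.

Every entry of $f^a$ and $f^b$ is obtained from the input by at most $h+1=O(\log m)$ nested applications of these coefficients. Its denominator divides $Q^{h+1}$ times the common denominator of the input, and its size is polynomial. The coefficients of a move depend only on these entries and the current lengths. All pending amounts and values $x_e$ are sums of polynomially many resulting terms, so they also have polynomial size.

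## Appendix C. Proofs

### Lemma 1

We use Fujishige's theorem on lexicographically optimal bases [Fuj80, Fuj05] in the following form. If $F'(\emptyset)=0$, $a>0$, and $\theta$ are the thresholds of $F'+\alpha a$, then $(-a_i\theta_i)_i\in B(F')$ and every set $\{\theta\ge\alpha\}$ is tight for this base.

(1) Take $F'=\lambda F-z$. Then $\tau=(z-\theta)/\lambda$ lies in $B(F)$ and satisfies $\tau\cdot\theta=\widehat F(\theta)$. Thus $z-\theta\in\lambda\,\partial\widehat F(\theta)$, which is the optimality condition.

(2) Apply part 1 to $|z|$. Since $F$ is nondecreasing, $\tau\ge0$, so $\tau'=\min(\tau,|z|/\lambda)\in P_+(F)$. Let $w$ be the claimed solution. Then $z-w=\lambda\operatorname{sign}(z)\tau'$ and
$$\tau'\cdot|w|=\tau\cdot|w|=\widehat F(|w|)=\Omega_{F,\infty}(w).$$
Hence $z-w\in\lambda\,\partial\Omega_{F,\infty}(w)$.

(3) Work on $\operatorname{supp}z$ and extend all vectors by zero. Put $\mu_i=-\theta_i$ and $\tau_i=z_i^2\mu_i$. The smallest $\mu_i$ is positive, because its level set is tight and has positive $F$-value. Define
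$$\tau_i'=z_i^2\min(\mu_i,\lambda^{-2}),\qquad u_i=\max(\mu_i^{-1/2}-\lambda,0).$$
Then $\tau'\in P_+(F)$. The claimed solution $w$ satisfies $z-w=\lambda\operatorname{sign}(z)\sqrt{\tau'}$ and $|w_i|=u_i\sqrt{\tau_i'}$.

The positive level sets of $u$ are tight for $\tau$, so $\widehat F(u)=u\cdot\tau=u\cdot\tau'$. For every $\tau''\in P_+(F)$,
$$\sum_i\sqrt{\tau''_i}\,|w_i|\le\tfrac12\,u\cdot(\tau''+\tau')\le u\cdot\tau'=\sum_i\sqrt{\tau_i'}\,|w_i|.$$
Thus $\tau'$ attains $\Omega_{F,2}(w)$, and $z-w\in\lambda\,\partial\Omega_{F,2}(w)$. ∎

### Lemma 4

We treat $(a,b)$ as one $\mathbb R^2$-valued demand. We first construct a static routing, then show how it survives updates, and finally stack several such routings.

**Building one level.** Let $D$ be an $\mathbb R^2$-valued demand with support $T$. Form a graph $H$ whose nodes are the vertices of $T$ and their hubs. Join each $u\in T$ to each of its hubs $C$ by an edge of length $\Delta(u,C)+1$.

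Let $\iota$ map a vertex of $T$ to itself, and a hub to the vertex of $G$ at its center. The map $\iota$ does not increase distances. By (P3), $H$ is connected and has at most $\gamma|T|$ edges.

For $j=0,\dots,J$, with $J=O(\log m)$, compute a sparse neighborhood cover of $H$ at radius $2^j$. By [ABCP98], this takes deterministic near-linear time and gives a family of *cells* with three properties:

- every ball of radius $2^j$ lies in a cell;
- every cell has diameter $O(2^j\log m)$;
- every node lies in $O(\log m)$ cells.

At scale $J$ we use one cell containing all nodes, and at scale $-1$ we use the singletons. Choose a leader node in each cell.

For a cell $B$ at scale $j$ and a node $v$ of $H$, define
$$\varphi_B(v)=\min\{1,\,2^{-j}\operatorname{dist}_H(v,H\setminus B)\},\qquad \pi^j_B(v)=\frac{\varphi_B(v)}{\sum_{B'}\varphi_{B'}(v)},$$
where the sum is over the cells of scale $j$. These numbers require one shortest path computation on the edges incident to each cell. The denominator is at least one, and each $\varphi_B$ is $2^{-j}$-Lipschitz. Therefore
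$$\|\pi^j(v)-\pi^j(v')\|_1\le O(2^{-j}\log m)\operatorname{dist}_H(v,v'). \tag{4}$$

For intersecting cells $B,B'$ at scales $j,j+1$, fix a unit piece flow $W_{B,B'}$ from the image under $\iota$ of the leader of $B$ to that of the leader of $B'$. By (P2) and (P3), it can be chosen with $O(\log m)$ pieces and norm $O(\gamma2^j\log m)$. Put
$$R_v=\sum_{j=-1}^{J-1}\sum_{B,B'}\pi^j_B(v)\,\pi^{j+1}_{B'}(v)\,W_{B,B'}.$$
The divergences telescope, so $R_v$ sends one unit from $\iota(v)$ to a fixed vertex. It uses $O(\log^4m)$ pieces.

The $\ell_1$-distance between two product distributions is at most the sum of the distances between their factors. So (4) gives
$$\|R_v-R_{v'}\|\le O(\gamma\log^3m)\operatorname{dist}_H(v,v').$$
By linearity, every scalar demand $D'$ on $H$ satisfies
$$\Big\|\sum_vD'(v)R_v\Big\|\le O(\gamma\log^3m)\operatorname{opt}_H(D'). \tag{5}$$

The level stores all the $R_v$ and the $\mathbb R^2$-valued piece flow $f=\sum_{u\in T}D(u)R_u$, which has divergence $D$. Building it takes $|T|m^{o(1)}$ operations.

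**Updating one level.** A vertex of $G$ is *touched* when its demand changes or an incident arc is updated. To *erase* a node $v$ of $H$ means to set $f_P=0$ for every piece $P$ used by $R_v$. We apply two rules.

- When a piece is destroyed, set its entry to zero. If it is a node of $H$, erase it as well.
- When a vertex is touched, erase it and all its current hubs, insofar as they are nodes of $H$.

We claim that for the current demand $D$, the current lengths and every $\xi\in\mathbb R^2$,
$$\|f\cdot\xi\|\le O(\gamma^2\log^3m)\operatorname{opt}(D\cdot\xi). \tag{6}$$

Let $D_0$ be the demand when the level was built. Decompose an optimal flow for $D\cdot\xi$ into paths from supply vertices to demand vertices. An untouched end of such a path lies in $T$. We build a flow on $H$ by treating each path $\Pi$, with its amount, as follows.

- Suppose that $\Pi$ has no touched vertex. Then its length is unchanged. Send its amount between its ends in $H$, which by (P3) are at distance at most $3\gamma\ell(\Pi)$.
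- Otherwise, consider each untouched end $u$. Let $v$ be the first touched vertex on $\Pi$ as seen from $u$. The segment from $u$ to $v$ has unchanged length. So at build time $u$ and $v$ had a common hub $C$ whose $H$-distance from $u$ is at most $2\gamma$ times that length. This hub has been erased, because it was either destroyed or still a hub of $v$ when $v$ was touched. Send the amount of $\Pi$ between $u$ and $C$, in the direction of $\Pi$.

The resulting flow on $H$ costs at most $3\gamma\operatorname{opt}(D\cdot\xi)$. Its divergence $D'$ agrees with $D_0\cdot\xi$ at every node that has not been erased.

Now let $P$ be a piece whose entry has not been set to zero. No erased node uses $P$, so $f_P\cdot\xi=\sum_vD'(v)R_v(P)$. The length of $P$ is also unchanged. Hence (6) follows from (5).

**Stacking levels.** After erasures, $f$ no longer routes all of $D$. We therefore keep levels $0,\dots,h$. Level $i$ holds a flow $f^i$ for the demand $D^i$, where
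$$D^0=(a,b),\qquad D^{i+1}=D^i-\operatorname{div}f^i.$$

An *event* is an arc update, an update of $D^0$, or the destruction of a piece. By Proposition 3, $N$ updates cause $(m+N)m^{o(1)}$ events.

One touch sets $m^{o(1)}$ entries to zero, and each of these changes the later demands at two vertices. We can thus choose $\gamma_1=m^{o(1)}$, at least the factor in (6), such that one event causes at most $\gamma_1^{i+1}$ touches at level $i$. Set
$$h=\Big\lceil\sqrt{\log m/\log\gamma_1}\Big\rceil,\qquad K=\lceil m^{1/h}\rceil .$$
Both $K$ and $\gamma_1^h$ are $m^{o(1)}$.

After each update, find the least $i$ such that at least $K^{h-i}$ events have occurred since level $i$ was built. The index $h$ always qualifies. Rebuild level $i$ for the current $D^i$. This makes $D^{i+1}=0$, and we rebuild all later levels as empty. Consequently $\sum_if^i$ always has divergence $D^0$. Its two coordinates are $f^a$ and $f^b$.

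By (6),
$$\operatorname{opt}(D^{i+1}\cdot\xi)\le\operatorname{opt}(D^i\cdot\xi)+\|f^i\cdot\xi\|\le(1+\gamma_1)\operatorname{opt}(D^i\cdot\xi).$$
Summing (6) over the levels proves (3) with $\Lambda=(1+\gamma_1)^{h+1}$.

It remains to pay for the rebuilds. If $i\ge1$ is chosen, fewer than $K^{h-i+1}$ events have occurred since level $i-1$ was built, and $D^i$ was zero at that time. So $D^i$ has at most $\gamma_1^{i+1}K^{h-i+1}$ nonzero entries. For $i=0$, the support has size $O(m)=O(K^h)$. In both cases, the rebuild costs $m^{o(1)}$ for each of the at least $K^{h-i}$ events that triggered it. Discarding old entries is charged to their creation. ∎

### Lemma 5

Since $\sigma^*$ vanishes on $Z$, every flow $f$ satisfies
$$\Gamma(f)=g\cdot f-y^*\cdot\operatorname{div}f. \tag{7}$$
In Step 1, this gives $\Gamma(f)=g(W)\le-8\varepsilon\ell(W)\le-8\varepsilon\|f\|$. In Step 2, we have $\Gamma(f^a)=g\cdot f^a-\zeta^Z$, and so $\Gamma(f)<-\eta\|f\|\le-8\varepsilon\|f\|$. In both cases $\Gamma(f)<0$, which implies $\|f\|>0$.

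Suppose that Step 3 is reached. Proposition 3(b), symmetry under negation, and the failure of the test in Step 2 give
$$|\Gamma(f')|\le\eta\|f'\|\ \text{ for all circulations }f',\qquad |\Gamma(f^a)|\le\eta\|f^a\|. \tag{8}$$

By linear programming duality, there is a flow $f^*\ge0$ in the original graph with divergence $b-\alpha^*a$ and with $\sigma^*_ef^*_e=0$ for all $e$. Put
$$\beta=\sum_{e\notin Z}\ell_ef^*_e.$$
Keep $f^*$ on the arcs outside $Z$, and complete it on a spanning forest of $Z$ to a flow $\bar f$ with divergence $b^Z-\alpha^*a^Z$. This is possible because the sums over components agree.

Removing a forest arc splits its component into two sides, and the side without the representative has no demand. The flow on that arc therefore has magnitude at most $\sum_{e\notin Z}f_e^*$. Arcs outside $Z$ have $\hat x_e<M$, and hence $\ell_e\ge1/M$, so this sum is at most $M\beta$. It follows that
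$$\|\bar f\|\le\beta+m\rho M\beta=2\beta,\qquad \Gamma(\bar f)=-\beta .$$

Let $\tilde f=f^b-\alpha^*f^a$. By the choice of $\alpha$ and by (3),
$$\|f\|\le\|\tilde f\|\le2\Lambda\beta.$$
The difference $\tilde f-\bar f$ is a circulation, and $f-\tilde f$ is a multiple of $f^a$. Each has norm at most $4\Lambda\beta$. Hence (8) gives
$$\Gamma(f)\le-\beta+8\eta\Lambda\beta=-\frac\beta2\le-\frac{\|f\|}{4\Lambda}\le-8\varepsilon\|f\|.\qquad∎$$

### Theorem 6

Fix a witness. Initially,
$$\Phi\le\Phi_0:=m(2+\ln2M)<m^2.$$
We show by induction that $\sigma^*$ vanishes on $Z$ and that each completed iteration lowers $\Phi$ by at least $4\varepsilon^2$.

Consider Step 4 and an arc $e\notin Z$. The function $1/\chi(x)=x^2/(1+x)$ is 1-Lipschitz and is at most $x$. Since $\chi(\hat x_e)\ge1/M$ and $\rho M=1/m\le\varepsilon$, the rounding of $\ell_e$ gives
$$0\le\frac1{\ell_e}-\frac1{\chi(\hat x_e)}\le\frac{\varepsilon}{\ell_e}.$$
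At every point of the move,
$$|x_e-\hat x_e|\le\frac{2\varepsilon}{\ell_e}\le\frac{2\varepsilon\hat x_e}{1-\varepsilon}.$$
Thus $0<x_e<2M$, and all terms of $\Phi$ are nonnegative. Moreover, $|1/\chi(x_e)-1/\ell_e|\le3\varepsilon/\ell_e$, so $|\chi(x_e)-\ell_e|\le4\varepsilon\ell_e$.

The partial derivative of $\Phi$ in $x_e$ is $\sigma_e^*-\chi(x_e)$. By Lemma 5, the move changes $\Phi$ by at most
$$\varepsilon\,\frac{\Gamma(f)}{\|f\|}+4\varepsilon^2\le-4\varepsilon^2 .$$

Now consider Step 5. If $e$ joins $Z$, then $\sigma_e^*M\le\Phi<m^2=\delta M$. Since the slack is either zero or at least $\delta$, it is zero. Removing $e$ from the sum does not increase $\Phi$. This completes the induction.

At most $\Phi_0/(4\varepsilon^2)=m^{1+o(1)}$ iterations are therefore completed. Also $1/x_e\le\Phi<m^2$ throughout, so Appendix B gives the operation count.

The run does not depend on which witness was fixed, and this proves part 1. At termination, $f^b-\alpha f^a$ induces the zero flow. Hence $b^Z=\alpha a^Z$, which is part 2. ∎

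### Theorem 7

**Reduction to closed sets.** Delete the arcs entering $s$ or leaving $t$. Let $\mathcal D$ be the directed graph with vertex set consisting of $U$ and one vertex for each arc $e=(u,v)$ inside $U$. Its arcs are $e\to u$ and $e\to v$. Put
$$a_e=0,\qquad b_e=c(e),\qquad b_v=z_v+c(s,v)-\sum_{e\text{ leaving }v}c(e).$$

A vertex set is *closed* if no arc leaves it. Among the closed sets that meet $U$ in $S$, the largest $b$-value is $z(S)-\kappa(S)$ plus a constant. So it suffices to maximize $b-\alpha a$ over closed sets. From now on, $S^\pm(\alpha)$ refer to this problem.

To obtain $G$, give the arcs of $\mathcal D$ cost zero and add a root $r$. For every vertex $v$, add the arc $(r,v)$ with cost zero and the arc $(v,r)$ with cost one. Choose $a_r$ and $b_r$ so that both vectors sum to zero. The vertices of $\mathcal Y$ are then the indicator vectors of the closed sets.

**Part 1.** Apply Theorem 6 with objective $b-\alpha a$, zero side constraint, and $\delta=1$. Every optimal closed set gives a witness, so it has zero slack on $Z$.

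Conversely, two vectors with zero slack on $Z$ differ by a constant on each component. By part 2 of Theorem 6, they have the same objective value. The optimal closed sets are therefore exactly the closed sets with zero slack on $Z$. These conditions force some vertices in, force some out, and tie some pairs together. Two graph searches give $S^-(\alpha)$ and $S^+(\alpha)$.

**Finding a median.** Let $A$ be the total slope in $\mathcal D$. Suppose that $\zeta\in(0,A)$ is at distance at least $\delta A$ from every value $a(S^\pm(\alpha))$. By (1), some threshold $\alpha^*$ satisfies
$$a(S^-)<\zeta<a(S^+),\qquad\text{where } S^\pm=S^\pm(\alpha^*).$$
Put $B=S^+\setminus S^-$ and $\mu=(\zeta-a(S^-))/a(B)$, so that $\delta\le\mu\le1-\delta$. The vector
$$y^*=(1-\mu)\mathbf 1_{S^-}+\mu\mathbf 1_{S^+}$$
is optimal at $\alpha^*$, satisfies $a\cdot y^*=\zeta$, and has slacks in $\{0,\mu,1-\mu,1\}$. Thus $(y^*,\alpha^*)$ is a witness.

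No arc of zero slack joins $B$ to the rest of $G$. Hence $B$ is a union of components of the returned set $Z$, and the returned $\alpha$ satisfies $b(B)=\alpha a(B)$. Since $S^-$ and $S^+$ are both optimal, we also have $b(B)=\alpha^*a(B)$. As $a(B)>0$, the algorithm returns $\alpha=\alpha^*$.

**Recursion.** Given any $\alpha$, compute $S^\pm(\alpha)$ by part 1. The vertices of positive slope in their difference have threshold $\alpha$. Recurse on the subgraphs induced by $S^-(\alpha)$ and by the complement of $S^+(\alpha)$, discarding subgraphs of total slope zero.

This preserves thresholds. For $\alpha'\ge\alpha$, the smallest optimum in the first subgraph is $S^-(\alpha')$. For $\alpha'\le\alpha$, the largest optimum in the second is $S^+(\alpha')\setminus S^+(\alpha)$. The subgraphs at one depth are disjoint, so one attempt on each of them costs $m^{1+o(1)}$ in total.

**Part 2.** Take $\zeta=\lfloor A/2\rfloor+\frac12$ and $\delta=1/(2A)$. The values $a(S^\pm(\alpha))$ are integers, so the distance condition holds. Both subproblems have total slope at most $A/2$, and the depth is $O(\log m)$.

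**Part 3.** Let $m'$ be the number of arcs of $G$ in the current subproblem. Take $\delta=1/(8m')$ and
$$\zeta=A\Big(\frac14+\frac{i}{4m'}\Big),\qquad i\text{ uniform in }\{1,\dots,2m'\}.$$
There are at most $m'$ values $a(S^\pm(\alpha))$, and each violates the distance condition for at most one $i$. So a witness exists with probability at least $1/2$.

Abort a run if it exceeds the iteration bound, finds $x_e<m^{-2}$ at a refresh, or divides by zero. Accept its output only if both subproblems have total slope at most $3A/4$, and otherwise try again. A choice that meets the distance condition is accepted, so the expected number of attempts is at most two.

Along any branch, the largest slope falls by a factor of at least two within $O(\log m)$ levels. The depth is therefore $O(L(a)\log m)$. ∎

### Corollary 9

Theorem 7 gives the maximum flow value $\nu$. Form $\mathcal D$ as above, this time from all vertices and arcs of the network. For $e=(u,v)$, represent a flow value $f_e$ by $f_e$ units on $e\to v$ and $c(e)-f_e$ units on $e\to u$. Maximum flows then correspond to the nonnegative flows on $\mathcal D$ with divergence
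$$b_e=c(e),\qquad b_v=\nu\,(\mathbf 1_s-\mathbf 1_t)_v-\sum_{e\text{ leaving }v}c(e).$$

Let $\mathcal D$ have $m'$ arcs, and give them independent uniform costs in $\{1,\dots,4m'\}$. Join a root to every vertex, in both directions, at cost $K=4m'^2$.

A minimum-cost flow avoids the root. Otherwise, comparing it with a feasible flow that avoids the root gives a residual cycle that reduces two root arcs. This cycle has cost at most $K-2K<0$.

Call an arc *ambiguous* if some optimal flows use it and others do not. With the other costs fixed, at most one cost makes a given arc ambiguous. Indeed, once an optimum avoids the arc, every optimum avoids it at all higher costs. So with probability at least $3/4$, all optimal flows have the same support. A basic optimum is supported on a forest, so in that case the optimum $f^*$ is unique.

Multiply the costs by $\delta=1/(4K)$ and apply Theorem 6 with zero side constraint. The polytope $\mathcal Y$ is bounded, and total unimodularity shows that each of its optimal vertices gives a witness. Thus the arcs of $Z$ have zero slack at every dual optimum. Strict complementarity gives $Z\subseteq\operatorname{supp}f^*$.

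Since $b$ sums to zero on every component, the forest $Z$ carries a unique flow with divergence $b$. This flow and $f^*$ are both supported on the forest $\operatorname{supp}f^*$, so they are equal. We compute it in linear time and check that it yields a flow of value $\nu$. If the check fails, we draw new costs. ∎
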